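\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand\bx{\mathbf x}
\newcommand\bw{\mathbf w}
\newcommand\bb{\mathbf b}
\newcommand\bbe{\boldsymbol\beta}
\newcommand\wbbe{\widehat{\boldsymbol\beta}}
\newcommand\real{\mathbb R}
\newcommand\esp{\mathbb E}
\newcommand\prob{\mathbb P}
\newcommand\trasp{^{\mathsf T}}
\newcommand\eps{\varepsilon}
\newcommand\itB{\mathcal B}
\newcommand\itE{\mathcal E}
\newcommand\itN{\mathcal N}
\newcommand\itP{\mathcal P}
\newcommand\itR{\mathcal R}
\newcommand\dist{\operatorname{dist}}
\newcommand\Poi{\operatorname{Poi}}
\newcommand\noi{\medskip\noindent}

\begin{document}

\title{Robust estimation in single index models when the link is rough: resistance to outliers has a price in smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find, up to logarithmic factors, the minimax rate for the index of a single index model when a fraction $\eps$ of the $n$ observations are outliers. The link has H\"older exponent $a$, where $a=0$ means that it is only measurable, and the covariates have an unknown density with H\"older exponent $b$. For $b\ge 1/4$, the rate is
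$$n^{-1/2}+\eps+(\eps/n)^{(a+b)/(1+2a)}.$$
The first two terms are the error on clean samples and the optimal maximum bias. At $\eps=n^{-1/2}$, the third term exceeds both by a power of $n$ exactly when $a+3b<1$. For arbitrary links, the density needs smoothness $1/4$ for the parametric rate to hold, and smoothness $1/3$ for that rate to resist $\sqrt n$ outliers. The rate is attained without knowledge of $\eps$ or of the error distribution, and it cannot be improved when the errors have a known log--Gamma density. We also find the rate for the nuisance parameter of normal errors. It contains a similar term, even when the index and the design are known.
\end{abstract}

\section{Introduction}\label{intro}

A robust estimator is usually judged by two quantities: its error on clean samples and the bias that outliers can cause. In regular parametric models, they can be studied separately. If the sample is drawn from a distribution in the neighbourhood
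\begin{equation}
(1-\eps)P+\eps Q\,,\qquad Q \mbox{ arbitrary},\label{huber}
\end{equation}
of Huber (1964), the best error is of order $n^{-1/2}+\eps$. Hence, about $\sqrt n$ outliers are tolerated at no cost in the rate. The infinitesimal theory of robustness is built on this scaling (Rieder, 1994). It is natural to expect the same of any finite--dimensional parameter in a semiparametric model, provided that it is estimable at the parametric rate and that its optimal bias is linear in $\eps$.

We show that this expectation fails in the single index model
\begin{equation}
y=\eta(\bbe_0\trasp\bx)+e\,,\qquad \bx\in\real^q,\quad \|\bbe_0\|=1\,,\label{modelo}
\end{equation}
where $q\ge2$ is fixed and both the link $\eta$ and the distribution of $\bx$ are unknown.

For clean samples, root--$n$ estimators of $\bbe_0$ have long been available when the link is smooth (Powell \textsl{et al.}, 1989; H\"ardle \textsl{et al.}, 1993; Hristache \textsl{et al.}, 2001). Smoothness of the link is not needed when the covariates are elliptically distributed (Li and Duan, 1989; Eftekhari \textsl{et al.}, 2019). Estimators of $M$--type were studied by Delecroix \textsl{et al.} (2006) and by Boente and Rodriguez (2012). Our starting point is the paper of Agostinelli \textsl{et al.} (2017), who allow for asymmetric errors with a unimodal density $g(s,\gamma)\propto\exp\{\gamma\,\psi(s)\}$, such as the log--Gamma, with $\gamma$ unknown. They estimate $\gamma$ first and then minimize a bounded profile deviance. They obtain asymptotic normality at the central model, and assess robustness through an empirical influence function and simulations. This leaves open how accurately $\bbe_0$ and $\gamma$ can be estimated over the whole neighbourhood (\ref{huber}). More recently, Das \textsl{et al.} (2026) obtained an error of order $\sqrt\eps$ in nearly linear time, for Gaussian covariates and a class of non--monotone links.

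For general models, Chen \textsl{et al.} (2016) bound the minimax risk under (\ref{huber}) from below by the maximum of the clean rate and the modulus of continuity in total variation. They attain this bound for losses equivalent to the total variation distance and ask what happens for other losses. Terms that mix $\eps$ and $n$ are known in high--dimensional testing (Canonne \textsl{et al.}, 2023). We are not aware of an earlier example for the Euclidean parameter of a standard semiparametric model.

Our purpose is to determine the rate in model (\ref{modelo}). Let $a\in[0,1/2]$ and $b\in(0,1/2]$ be the H\"older exponents of the link and of the density of $\bx$. We prove that, if $b\ge 1/4$ or $a=0$, the minimax risk equals $\eps+r_n(\eps)$ up to logarithmic factors, where
\begin{equation}
r_n(\eps)=n^{-1/2}+n^{-2b}+\left(\frac{\eps}{n}\right)^{\rho},\qquad \rho=\frac{a+b}{1+2a}\,.\label{rate}
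\end{equation}
For instance, let the link be arbitrary and $b=1/4$. The clean rate is $n^{-1/2}$ and the optimal bias is of order $\eps$, but with $\sqrt n$ outliers the best rate is $n^{-3/8}$. The reason is that, for rough links, the parametric rate depends on a small number of pairs of observations with unusually close index values. Outliers can forge such pairs. The upper bound holds for every error distribution and the lower bound holds for a known one, so neither asymmetry nor an unknown $\gamma$ affects the rate for $\bbe_0$.

The paper is organized as follows. Section \ref{main} defines the estimators. Section \ref{asymp} gives the upper and lower bounds, first for the index and then for the nuisance parameter. Section \ref{pairs} presents the general tool behind the lower bounds, which shows that independent outliers can imitate clusters of observations. All proofs are in the Appendix.

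\section{The estimators}\label{main}

Let $(y_i,\bx_i)$, $1\le i\le n$, be independent with distribution (\ref{huber}), where $P$ follows (\ref{modelo}). The estimators depend on $a$, $b$ and the integer $M\ge2$ that appears in the assumptions of Section \ref{asymp}. They also use a small constant $c=c(q,b,M)>0$, which is fixed in the Appendix. Put $L=\log n$ and let $h$ be the smallest power of two with $h\ge L^2/n$. As the sign of the index is not identified, we use the distance $\dist(\bbe,\bbe')=\min\{\|\bbe-\bbe'\|,\|\bbe+\bbe'\|\}$.

Let $\varsigma=n^{-3/b}$ and let $\itN$ be a $\varsigma^2$--net of the unit sphere whose size is polynomial in $n$. To estimate the index, we replace $y_i$ by the mark $z_i=\mathbb I\{y_i>\omega_i\}$ and $\bx_i$ by $\bx_i+\varsigma\bw_i$. Here, the $\omega_i$ are standard logistic, the $\bw_i$ are uniform on the unit ball, and all are independent of each other and of the data. The perturbation of the covariates only serves to restrict the search to $\itN$. In Sections \ref{compare} and \ref{proposal}, $\bx_i$ stands for the perturbed value.

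\subsection{Comparing two directions}\label{compare}

Take $\bbe,\bbe'\in\itN$, with signs chosen so that $\bbe\trasp\bbe'\ge0$, and suppose that $\theta=\|\bbe'-\bbe\|/2\ge\sqrt h$. Define
$$u=\bbe\trasp\bx\,,\qquad u'=\bbe'{}\trasp\bx\,,\qquad t=\frac{u+u'}{2}\,,\qquad v=\frac{u'-u}{2\theta}\,.$$
Let $\bx_\perp$ be the component of $\bx$ orthogonal to $\bbe$ and $\bbe'$. Only observations with $\|\bx_\perp\|\le1$ enter the comparison.

If the link oscillates strongly at fine scales, the oscillation is seen along the true direction and is damped along the other one. The first step measures it by means of the Haar function $\Psi_\ell=\ell^{-1}(\mathbb I_{[0,\ell/2)}-\mathbb I_{[\ell/2,\ell)})$.

\begin{description}
\item[Step C1:] Select the observations with $z_i=1$, $|t_i|\le1$ and $|v_i|\le c$. Let $N_\ell(s)$ be the number of them with $u_i\in(s-\ell,s]$. Summing over selected observations, put
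$$\widehat E_\ell=\frac{1}{4c^2n(n-1)}\int\sum_{i\ne j}\Psi_\ell(s-u_i)\Psi_\ell(s-u_j)\,\mathbb I\{N_\ell(s)\le L^3\}\,ds\,,$$
and $S=\max_\ell\,\ell^{\,b}\min\{|\widehat E_\ell|^{1/2},M\ell^{\,a}\}$, where $\ell$ ranges over the powers of two in $[n^{-2},h]$. Define $S'$ in the same way from the $u_i'$.
\end{description}

If the oscillation is weak, we cross $[-1,1]$ along a chain of observations in which consecutive members have, alternately, almost the same $u$ and almost the same $u'$. When $\bbe$ is the true direction, the mean of $z$ changes only in moves of the second kind. Such zigzag paths are classical in approximation by sums of univariate functions (Diliberto and Straus, 1951). They allow us to avoid estimating the density of $\bx$.

Let $d$ be the largest power of two with $d\le c\theta$. Put $K=2/d-1$ and $I_k=[-1+kd,-1+(k+1)d)$, $0\le k\le K$. Divide each $I_k$ into $H=d/h$ \textsl{cells} of length $h$. Given $\pi\in\{0,1\}$, let $s_k=u$ if $k+\pi$ is even and $s_k=u'$ otherwise. The \textsl{blocks}
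$$\itB_k=\{\bx: s_{k-1}\in I_{k-1},\ s_k\in I_k,\ \|\bx_\perp\|\le 1\},\qquad 1\le k\le K,$$
are disjoint. For an observation in $\itB_k$, the cells containing $s_{k-1}$ and $s_k$ are its \textsl{entry} and \textsl{exit} cells. The next two steps are run for each $\pi$.

\begin{description}
\item[Step C2:] Using the first half of the sample, call a cell \textsl{crowded} if, in some block, it is the entry or the exit cell of more than a fraction $5/(4H)$ of the observations in that block. In the second half, retain the observations whose entry and exit cells are both uncrowded.
\item[Step C3:] Start $N=\lceil cnd^2/\theta\rceil$ walks, one after another, at independent, uniformly chosen uncrowded cells of $I_0$. For $k=1,\dots,K$, a walk standing at a cell of $I_{k-1}$ takes the first unused retained observation of $\itB_k$ with that entry cell, records its mark and moves to its exit cell. Let $\bar z_{k,\pi}$ be the average of the $N$ marks recorded in $\itB_k$.
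\end{description}

Divide $[-1,1]$ into consecutive intervals $J_1,\dots,J_M$ of equal length. For $j<M$, let $W_j$ be the tent function of height one over $J_j\cup J_{j+1}$. With $\pi(k)=k \bmod 2$, the value of $\pi$ for which $s_k=u$, put
$$T_j=\sum_{k=1}^{K-1}W_j(-1+kd)\,\big(\bar z_{k+1,\pi(k)}-\bar z_{k,\pi(k)}\big)\,,\qquad T=\max_j|T_j|\,.$$
Define $T_j'$ and $T'$ likewise, with $1-\pi(k)$ in place of $\pi(k)$. If some walk cannot be completed, set $T=T'=0$.

\begin{description}
\item[Step C4:] If $\max(S,S')\ge\theta/L^2$, the direction with the larger of $S,S'$ beats the other one. Otherwise, the direction with the smaller of $T,T'$ does. Ties are broken arbitrarily.
\end{description}

\subsection{The proposal for the index}\label{proposal}

The comparisons are combined as in Birg\'e (2006).
\begin{description}
\item[Step 1:] Run Steps C1 to C4 once for each unordered pair in $\itN$ at distance at least $2\sqrt h$.
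\item[Step 2:] Let $\wbbe$ minimize $\max\{\dist(\bb,\bb'):\bb'\mbox{ beats }\bb\}$ over $\bb\in\itN$, where $\max\emptyset=0$.
\end{description}
Neither $\eps$ nor an estimator of the nuisance parameter is used.

\subsection{The nuisance parameter}\label{nuisance}

Suppose now that $a>0$ and that the errors are normal with variance $1/\gamma$, or log--Gamma with shape $\gamma$, where $\gamma\in[1/2,2]$. Then, $\varphi(\gamma)=|\esp\exp(\mathrm ie)|^2$ equals $\exp(-1/\gamma)$ or $\prod_{k\ge0}\{1+(\gamma+k)^{-2}\}^{-1}$, respectively. In both cases, $\varphi$ has a Lipschitz inverse. The following estimator uses the original data and the length
\begin{equation}
\ell=\min\left\{n^{-1},\ \max\left(n^{-2/(1+4a)},(\eps/n)^{1/(1+2a)}\right)\right\}.\label{ele}
\end{equation}
\begin{description}
\item[Step N1:] Draw $n'$ from the Poisson distribution with mean $n/2$. Among the first $\min(n',n)$ observations, keep those with $\|\bx_i\|\le4$.
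\item[Step N2:] Fix $\lfloor 2/\ell\rfloor$ disjoint intervals of length $\ell$ in $[-1,1]$. For $\bb\in\itN$, let $\widehat\varphi(\bb)$ be the average of $\cos(y_i-y_j)$ over the intervals that contain exactly two projections $\bb\trasp\bx_i$ and $\bb\trasp\bx_j$. An empty average is zero.
\item[Step N3:] Let $\widehat\gamma\in[1/2,2]$ minimize $|\varphi(\gamma)-\max_{\bb\in\itN}\widehat\varphi(\bb)|$.
\end{description}

\section{Asymptotic results}\label{asymp}

Let $m(u)=\prob\{\eta(u)+e>\omega\}$, where $\omega$ is standard logistic and independent of $e$. For $a\in[0,1/2]$ and $b\in(0,1/2]$, denote by $\itP$ the class of distributions that satisfy the following assumptions.

\begin{enumerate}
\item[\textbf{A1.}] Model (\ref{modelo}) holds, with $\eta$ a Borel function and $e$ independent of $\bx$.
\item[\textbf{A2.}] On the ball $\|\bx\|\le4$, the covariates have a density $f$ such that $1/M\le f\le M$ and $|f(\bx)-f(\bx')|\le M\|\bx-\bx'\|^b$.
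\item[\textbf{A3.}] If $a>0$, then $|\eta(u)-\eta(u')|\le M|u-u'|^a$ on $[-4,4]$.
\item[\textbf{A4.}] The averages of $m$ over two of the intervals $J_1,\dots,J_M$ differ by at least $1/M$.
\end{enumerate}

\noi\textbf{Remark 1.} No moments, symmetry or unimodality are required of the errors, and nothing is required of the covariates outside the ball. Assumption \textbf{A4} quantifies identifiability. It holds for all large $M$ whenever $\eta$ is not almost everywhere constant on $[-1,1]$, because $m$ is a strictly increasing function of $\eta$ and its piecewise averages converge to it in $L^1$. Note also that
\begin{equation}
0\le m\le1\qquad\mbox{and}\qquad|m(u)-m(u')|\le M|u-u'|^a\quad\mbox{on }[-4,4]\,,\label{holderm}
\end{equation}
including the case $a=0$.

\medskip
The minimax risk is
$$\itR_n(\eps)=\inf_{\widetilde\bbe}\ \sup_{P\in\itP,\,Q}\ \esp\,\dist(\widetilde\bbe,\bbe_0)\,,$$
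where the sample has distribution (\ref{huber}) and the estimators may be randomized and may depend on $\eps$. The three theorems below hold for all $n\ge n_0$ and all $\eps\in[0,1/2]$. The constants $n_0$ and $C$ depend only on $(q,a,b,M)$ and, in Theorem 2, on $g$. Recall that $r_n(\eps)$ and $\rho$ are defined in (\ref{rate}).

\noi\textbf{Theorem 1.} \textsl{For every $P\in\itP$ and every $Q$, with probability at least $1-Cn^{-2}$,
$$\dist(\wbbe,\bbe_0)\le C\left\{\eps+L^7r_n(\eps)\right\}.$$
In particular, $\itR_n(\eps)\le C\{\eps+L^7r_n(\eps)\}$.}

\noi\textbf{Theorem 2.} \textsl{Let $g$ be a density with finite Fisher information for location, such as a normal or log--Gamma density, and let $M\ge M_0(q,g)$. If $b\ge1/4$ or $a=0$, then
$$\itR_n(\eps)\ge C^{-1}\left\{\eps+n^{-1/2}+L^{-6}r_n(\eps)\right\}.$$
The bound holds even when the errors are known to have density $g$.}

\medskip
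Write $\approx$ for equality up to constants and powers of $\log n$. The condition $\rho\ge1/3$ is equivalent to $a+3b\ge1$, and $(\eps/n)^{1/3}\le\eps+n^{-1/2}$. Hence, the two theorems give the following result.

\noi\textbf{Corollary 1.} \textsl{Let $M$ be large and $b\ge1/4$. Then, $\itR_n(0)\approx n^{-1/2}$ and $\limsup_n\itR_n(\eps)\le C\eps$ for each $\eps$. Moreover,}
\begin{enumerate}
\item[a)] \textsl{If $a+3b\ge1$, then $\itR_n(\eps)\approx n^{-1/2}+\eps$, uniformly in $\eps$.}
\item[b)] \textsl{If $a+3b<1$, then $\itR_n(n^{-1/2})\approx n^{-3\rho/2}$, where $3\rho/2<1/2$. For $0\le\kappa<1$, the rate $\itR_n(n^{\kappa-1})\approx n^{-1/2}$ holds if and only if $\kappa\le2-1/(2\rho)$.}
\end{enumerate}
\textsl{For $a=0$ and any $b\in(0,1/2]$, we have $\itR_n(0)\approx n^{-1/2}$ if and only if $b\ge1/4$, while $\itR_n(n^{-1/2})\approx n^{-1/2}$ if and only if $b\ge1/3$.}

\noi\textbf{Remark 2.} Two distributions at total variation distance at most $\eps/(1-\eps)$ have intersecting neighbourhoods (\ref{huber}). Letting $n\to\infty$ in Theorem 1 shows that, if both belong to $\itP$, their indices are within $C\eps$. So, the modulus of continuity is linear. In case b), the risk therefore exceeds the general lower bound in Chen \textsl{et al.} (2016) by a power of $n$.

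\medskip
The next result shows that a term of the same kind arises for the nuisance parameter, and that it does not require a rough design. Put
$$r^\star_n(\eps)=n^{-1/2}+n^{-4a/(1+4a)}+(\eps/n)^{2a/(1+2a)}.$$

\noi\textbf{Theorem 3.} \textsl{Let $a>0$ and consider the distributions in $\itP$ with errors as in Section \ref{nuisance}.}
\begin{enumerate}
\item[a)] \textsl{For normal or log--Gamma errors, $\sup_{P,Q}\esp|\widehat\gamma-\gamma|\le C\{\eps+L\,r^\star_n(\eps)\}$.}
\item[b)] \textsl{For normal errors and $M\ge M_0(q)$, every estimator $\widetilde\gamma$ satisfies $\sup_{P,Q}\esp|\widetilde\gamma-\gamma|\ge C^{-1}\{\eps+L^{-6}r^\star_n(\eps)\}$. This holds even when $\bbe_0$ is known and $\bx$ is uniform on the ball $\|\bx\|\le4$.}
\end{enumerate}

For $\eps=0$, this is the rate for variance estimation found by Shen \textsl{et al.} (2020); see also Aronow and Lopatto (2026). The threshold $1/4$ for quadratic functionals goes back to Bickel and Ritov (1988). When $a<1/4$, the last term of $r^\star_n(\eps)$ dominates both the clean rate and $\eps$ in the range $n^{-1/(1+4a)}\ll\eps\ll n^{-2a}$.

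\noi\textbf{Remark 3.} We have not determined the exact logarithmic factors, nor the rate for the index when $b<1/4$ and $a>0$. The estimator $\wbbe$ can be computed in polynomial time for fixed $q$ and $b$, but it is designed to establish the rate and is not meant for moderate sample sizes. Unlike $\wbbe$, the estimator $\widehat\gamma$ uses $\eps$.

\section{Outliers that imitate close pairs}\label{pairs}

The lower bounds rest on the following idea. Let the link and the density of $\bx$ oscillate together along the index, at a scale $\ell\ll1/n$, with amplitudes $\ell^{\,a}$ and $\ell^{\,b}$. On average, the product of the two oscillations acts as a rotation of the index through an angle $\ell^{\,a+b}$. The only trace of the true direction lies in the $n^2\ell$ pairs of observations with index values within $\ell$, and it affects a fraction $\ell^{\,2a}$ of them. If the outliers could supply such pairs, they would hide this trace once $n\eps\approx n^2\ell^{\,1+2a}$, which leads to the exponent $\rho$.

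The difficulty is that the outliers in (\ref{huber}) are independent. A distribution $Q$ that produces pairs also produces triples, from which the forgery might be detected. Blanc \textsl{et al.} (2021) show that (\ref{huber}) can simulate the insertion of arbitrary points, but with a polynomial loss in the sample size, which would change the exponent. Proposition 1 below loses only logarithms.

A \textsl{configuration} $\chi$ is a finite multiset in $\real^{q+1}$. We multiply signed measures on configurations by convolution with respect to union. Thus, the law of a superposition of independent point processes is the product of their laws. Let $\|\mu\|$ be the total variation norm and, for $R\ge1$, put $\|\mu\|_R=\int R^{\#\chi}\,|\mu|(d\chi)$. The measures with $\|\mu\|_R<\infty$ form a commutative Banach algebra, whose unit $1$ is the point mass at the empty configuration. We view a finite signed measure $\Lambda$ on $\real^{q+1}$ as a measure on one--point configurations and write
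$$\Poi(\Lambda)=\exp\{\Lambda-\Lambda(\real^{q+1})\}\,.$$
For $\Lambda\ge0$, this is the law of the Poisson process with intensity $\Lambda$.

\noi\textbf{Proposition 1.} \textsl{Let $D\ge1$ be an integer such that $\upsilon=3D^2\sum_{j>D}2^j/j!\le1$, and let $R=6D^2$. Let $\prob_0$ and $\prob_1$ be laws of finite point processes with $\prob_0=\prob_1\exp(\lambda)$, where $\|\lambda\|_R<\infty$. Then, there are random nonnegative measures $\Gamma_0,\Gamma_1$ on $\real^{q+1}$ such that $\esp\|\Gamma_j\|\le\|\lambda\|_R$ and}
$$\big\|\prob_0\,\esp\Poi(\Gamma_0)-\prob_1\,\esp\Poi(\Gamma_1)\big\|\le\exp(\upsilon\|\lambda\|_R)-1\,.$$

The proof uses the duality between moment matching for Poisson mixtures and polynomial approximation, as in Wu and Yang (2016). The hypothesis will be checked with the next lemma, which is a version of the factorization method of Heinrich (1982).

\noi\textbf{Lemma 1.} \textsl{Let $F_1,\dots,F_K$ be random elements of a commutative Banach algebra with unit, such that $(F_i)_{i<k}$ and $(F_i)_{i>k}$ are independent for each $k$. Assume that $\|F_k\|\le\delta\le1/6$ and $\|\esp F_k\|\le\delta^2$. Then, $\esp\prod_k(1+F_k)=\exp(\lambda)$, with $\|\lambda\|\le16K\delta^2$.}

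\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, $\eps$, $P$, $Q$ or the directions compared. They may depend on $c$. An event holds \textsl{with overwhelming probability} (w.o.p.) if it fails with probability at most $C\exp(-L^2/C)$. Polynomially many such events hold simultaneously w.o.p.

\subsection{Proof of Theorem 1.}

We first reduce to the case of an index in the net. Take $\bbe\in\itN$ with $\|\bbe-\bbe_0\|\le\varsigma^2$. On $\|\bx\|\le7/2$, the perturbed covariates have density $\esp f(\bx-\varsigma\bw)$, which satisfies the bounds in \textbf{A2}. By \textbf{A2}, the conditional probability of $z=1$ on this ball is $m_\varsigma(\bbe_0\trasp\bx)+O(\varsigma^b)$, where $m_\varsigma(u)=\esp\, m(u-\varsigma\bbe_0\trasp\bw)$. The density of $\bbe_0\trasp\bw$ has bounded variation, so $m_\varsigma$ has Lipschitz constant $C/\varsigma$. The conditional probability is therefore $m_\varsigma(\bbe\trasp\bx)+O(n^{-3})$.

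Changing the law of the sample by $Cn^{-2}$ in total variation, we may assume that this probability equals $m_\varsigma(\bbe\trasp\bx)$. From now on, we write $m$ for $m_\varsigma$, and $P$ and $Q$ for the clean and contaminating laws of the mark and the perturbed covariates. The function $m$ satisfies (\ref{holderm}) on $[-3,3]$. The integral $\int m\,dW_j$ is the difference between its averages over $J_j$ and $J_{j+1}$, so \textbf{A4} gives
\begin{equation}
\max_j\Big|\int m\,dW_j\Big|\ge\frac1{M(M-1)}-C\varsigma\ge M^{-2}.\label{signal}
\end{equation}
These properties are preserved if $\bbe$ changes sign.

Fix a competitor $\bbe'$ with $\theta\ge\sqrt h$, and note that $u=t-\theta v$ and $u'=t+\theta v$. Let $F(t,v)$ be the density of $(t,v)$ on the event $\|\bx_\perp\|\le1$. Since $\|\bbe+\bbe'\|/2\ge2^{-1/2}$, the set $\{|t|\le2,|v|\le1,\|\bx_\perp\|\le1\}$ lies in the ball of radius $7/2$. Hence, for some $C_0=C_0(q,M)\ge1$ and all $|t|,|t'|\le2$, $|v|,|v'|\le1$,
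$$1/C_0\le F\le C_0\,,\qquad|F(t,v)-F(t',v')|\le C_0(|t-t'|+|v-v'|)^b.$$
Put $\varrho=C_0^2(2c)^b$. We take $c\le1/(200C_0)$ so small that $\varrho\le1/100$ and that (\ref{total}) below holds. We will often use that
\begin{equation}
\tau/\theta\le\tau/d\le C\sqrt\tau\le C\tau^b\qquad\mbox{for }0<\tau\le h\,.\label{tau}
\end{equation}

Let $m_0=m\,\mathbb I_{[-1,1]}$ and $A_\ell=\|\Psi_\ell*m_0\|_2$. Put $A_*=\max_\ell\ell^{\,b}A_\ell$, with $\ell$ as in Step C1, and $r=r_n(\eps)$. The Fourier transform of $\Psi_\ell$ at $\xi$ has modulus $\sin^2x/|x|$, where $x=\xi\ell/4$. Its square equals $(\sin x/x)^2-(\sin 2x/2x)^2$, so the squares add up to one over $\ell\in2^{\mathbb Z}$. Also, doubling $\ell$ multiplies the modulus by $2\cos^2x$. Therefore,
\begin{equation}
\Big|\int m_0G\Big|\le\sum_{\ell\in2^{\mathbb Z}}A_\ell\,\|\Psi_\ell*G\|_2\quad\mbox{for }G\in L^2,\qquad A_{2\ell}\le2A_\ell\,.\label{haar}
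\end{equation}
Finally, $A_\ell\le\frac12\|m_0-m_0(\cdot-\ell/2)\|_2$. Thus, $A_\ell\le2$ for all $\ell$, and $A_\ell\le M\ell^{\,a}$ for $\ell\le1$.

\noi\textbf{Lemma A.1.} \textsl{W.o.p., $S\ge A_*/C_0-\itE_1$ and $S'\le A_*/(4C_0)+\itE_1$, where $\itE_1=C(L^4r+L\sqrt{r\theta})$.}

\noi\textsl{Proof.} Let $2c\,p$ and $2c\,p'$ be the densities of $u$ and $u'$, under $P$, on the event that the observation is selected in Step C1. Both $p$ and $p'$ are bounded by $C_0$. Denote by $\langle\cdot\rangle$ the average over $v\in[-c,c]$. Replacing the restriction $|t|\le1$ by $|u|\le1$ changes $p$ and $p'$ on sets of measure at most $C\theta$. So, up to errors with $L^2$ norm at most $C\sqrt\theta$,
$$p(s)=m_0(s)\,\langle F(s+\theta v,v)\rangle\,,\qquad p'(s)=\langle m_0(s-2\theta v)\,F(s-\theta v,v)\rangle\,.$$
When we convolve with $\Psi_\ell$, $\ell\le h$, the factor $F$ can be taken out of the convolution at a cost $C\ell^{\,b}$. In the expression for $p'$, write $F(s-\theta v,v)$ as $F(s,0)$ plus a remainder bounded by $\varrho/C_0$. By Minkowski's inequality, the remainder contributes at most $\varrho A_\ell/C_0$ to the $L^2$ norm. Since $\Psi_\ell*m_0$ has a primitive bounded by $\ell$, we also have $|\langle(\Psi_\ell*m_0)(s-2\theta v)\rangle|\le C\ell/\theta\le C\ell^{\,b}$. All these functions vanish outside $[-3/2,3/2]$, so
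\begin{equation}
\|\Psi_\ell*p\|_2\ge\frac{A_\ell}{C_0}-C(\ell^{\,b}+\sqrt\theta)\,,\qquad\|\Psi_\ell*p'\|_2\le\frac{A_\ell}{4C_0}+C(\ell^{\,b}+\sqrt\theta)\,.\label{energy}
\end{equation}

We claim that, w.o.p., for every $\ell$ in Step C1,
\begin{equation}
\big|\widehat E_\ell-\|\Psi_\ell*p\|_2^2\big|\le CL^8\left(\frac1{n\sqrt\ell}+\frac\eps{n\ell}\right),\label{ustat}
\end{equation}
and likewise for $u'$ and $p'$. The sample can be obtained from a clean one by replacing each observation with probability $\eps$. W.o.p., at most $2n\eps+L^2$ are replaced, and each replacement changes $\widehat E_\ell$ by at most $CL^6/(n^2\ell)$. As $n^2\ell\ge1$, it suffices to prove the claim for a clean sample.

In a clean sample, w.o.p., no interval of length $2h$ contains more than $L^3$ selected values $u_i$. On this event, $\widehat E_\ell=\sum_{i<j}k_{ij}/\{2c^2n(n-1)\ell\}$, where $k_{ij}=\ell\int\Psi_\ell(s-u_i)\Psi_\ell(s-u_j)\,ds$ if both observations are selected, and $k_{ij}=0$ otherwise. This $U$--statistic has mean $\|\Psi_\ell*p\|_2^2$. Moreover, $|k_{ij}|\le\mathbb I\{|u_i-u_j|<\ell\}$.

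Put $Y_j=\sum_{i<j}k_{ij}$ and let $\esp_j$ be the expectation given the first $j-1$ observations. As long as these observations obey the bound on the counts, $|Y_j|\le L^3$ and $\esp_jY_j^2\le CL^3n\ell$. By Freedman (1975), a martingale starting at zero, with increments bounded by $B$ and total conditional variance at most $V$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Bx)\}$. Stopping when the bound on the counts first fails, we get that $|\sum_j(Y_j-\esp_jY_j)|\le CL^5n\sqrt\ell$ w.o.p. On the other hand, $\sum_j\esp_jY_j$ is a sum of $n$ independent terms bounded by $Cn\ell$. By Hoeffding's inequality, it is w.o.p.\ within $CLn^{3/2}\ell\le CL^2n\sqrt\ell$ of its mean. This proves (\ref{ustat}).

By (\ref{ustat}), replacing $\widehat E_\ell$ by $\|\Psi_\ell*p\|_2^2$ changes $S$ by at most
$$CL^4\max_\ell\left[\ell^{\,b-1/4}n^{-1/2}+\min\left\{\ell^{\,a+b},\ \ell^{\,b-1/2}(\eps/n)^{1/2}\right\}\right]\le CL^4r\,.$$
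Here, the first term is largest at an endpoint of $[n^{-2},1]$, and the minimum is largest at $\ell=(\eps/n)^{1/(1+2a)}$. The same bound holds for $S'$. The lemma follows from (\ref{energy}), $A_\ell\le M\ell^{\,a}$ and $h^{2b}\le2L^2r$. $\square$

\noi\textbf{Lemma A.2.} \textsl{There is a constant $C_1$ such that, if $\theta\ge C_1\eps$, then w.o.p.\ all walks are completed, $T\le\itE_2$ and $T'\ge M^{-2}-\itE_2$, where $\itE_2=C(LA_*+Lr+\eps)/\theta$.}

\noi\textsl{Proof.} a) \textsl{The ideal walk.} Fix $\pi$. Consider a walk that starts at a uniformly chosen cell of $I_0$ and, in each block, draws an observation from $P$ conditioned on that block and on the current entry cell. We take densities with respect to uniform probability measures.

Let $\phi_k(s,s')$ be the density of $(s_{k-1},s_k)$ on $I_{k-1}\times I_k$ under $P(\cdot\,|\,\itB_k)$. Each of $t$ and $v$ varies by at most $c$ in a block, and a common shift of $u$ and $u'$ leaves $v$ unchanged. Thus,
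\begin{equation}
|\phi_k-1|\le\varrho\,,\qquad|\phi_k(s+\tau,s'+\tau)-\phi_k(s,s')|\le C|\tau|^b.\label{phi}
\end{equation}
Let $p_k(s)=d^{-1}\int\phi_k(s,s')\,ds'$, and let $\Pi$ replace a function by its averages over the cells. The $k$th observation of the walk has density $\kappa_k(s)\phi_k(s,s')$ and its exit coordinate has density $\alpha_k$, where $\alpha_0=1$ and
$$\kappa_k=\frac{\Pi\alpha_{k-1}}{\Pi p_k}\,,\qquad\alpha_k(s')=\frac1d\int_{I_{k-1}}\kappa_k(s)\phi_k(s,s')\,ds\,.$$
Since $d^{-1}\int\kappa_kp_k=1$, we have $(1-\varrho)/(1+\varrho)\le\alpha_k\le(1+\varrho)/(1-\varrho)$. Hence, $\alpha_k$, $\kappa_k$ and $\kappa_k\phi_k$ are all within $5\varrho$ of one.

We show that, uniformly in $k$,
\begin{equation}
|p_k(s+\tau)-p_k(s)|\le C\tau^b,\qquad|\alpha_k(s'+\tau)-\alpha_k(s')|\le C\tau^b,\qquad0<\tau\le h\,.\label{reg}
\end{equation}
The first bound follows by shifting the variable of integration and using (\ref{phi}) and (\ref{tau}). The same shift gives
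$$\alpha_k(s'+\tau)-\alpha_k(s')=\frac1d\int_{I_{k-1}\cap(I_{k-1}-\tau)}\{\kappa_k(s+\tau)-\kappa_k(s)\}\,\phi_k(s,s')\,ds+O(\tau^b)\,.$$
If $\phi_k$ is replaced by one, the integral term telescopes to $O(\tau/d)$. Let $V_k$ be the largest jump of $\kappa_k$ between adjacent cells. The part due to $\phi_k-1$ is at most $\varrho V_k\tau/h$, so
$$|\alpha_k(s'+\tau)-\alpha_k(s')|\le\varrho V_k\tau/h+C\tau^b.$$
Taking $\tau=h$, we obtain $V_{k+1}\le2\varrho V_k+Ch^b$, while $V_1\le Ch^b$. Therefore, $V_k\le Ch^b$ for all $k$, and (\ref{reg}) follows.

\medskip
b) \textsl{The means of the statistics.} Let $\overline T_j$ and $\overline T{}_j'$ be the expectations of $T_j$ and $T_j'$ when ideal walks are used. If $s_k=u$, the values of $u$ at the $k$th and $(k+1)$th observations have densities $\alpha_k$ and $\kappa_{k+1}p_{k+1}$ on $I_k$. Thus, $\overline T_j=d^{-1}\int m_0G$, where
$$G=W_j(-1+kd)\,(\kappa_{k+1}p_{k+1}-\alpha_k)\quad\mbox{on }I_k\,,\quad1\le k\le K-1,$$
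is computed with $\pi=\pi(k)$, and $G=0$ elsewhere. The function $G$ integrates to zero over each cell. By (\ref{reg}), it is H\"older of order $b$ inside each cell, with constant $C$. In particular, $|G|\le Ch^b$.

For $\ell\le h$, we have $|\Psi_\ell*G|\le C\ell^{\,b}$, except on a set of measure $C\ell/h$ where it is at most $Ch^b$. As $b\le1/2$, this gives $\|\Psi_\ell*G\|_2\le C\ell^{\,b}$. The primitive of $G$ vanishes outside $[-1,1]$ and is bounded by $Ch^{1+b}$, so $\|\Psi_\ell*G\|_2\le Ch^{1+b}/\ell$ for $\ell>h$. For these larger scales, $A_\ell\le(\ell/h)A_h$. Hence, in (\ref{haar}), each of the $O(L)$ scales in $[n^{-2},1]$ contributes at most $CA_*$, and the remaining scales contribute at most $C(n^{-2b}+h)$ in total. We conclude that
\begin{equation}
|\overline T_j|\le C(LA_*+r)/\theta\,.\label{bias}
\end{equation}

Next, $T_j+T_j'=\sum_kW_j(-1+kd)(Z_{k+1}-Z_k)$, where $Z_k=\bar z_{k,0}+\bar z_{k,1}$. In $\itB_k$, the coordinate $u$ ranges over $I_{k-1}$ for one value of $\pi$ and over $I_k$ for the other. So, for ideal walks, $\esp Z_k$ is within $10\varrho$ of the sum of the averages of $m$ over $I_{k-1}$ and $I_k$. The function $W_j$ has total variation $2$, slopes bounded by $M/2$ and three corners. Summation by parts gives
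$$\Big|\overline T_j+\overline T{}_j'+2\int m\,dW_j\Big|\le20\varrho+O(Md)\,,$$
with an absolute implied constant. Since $d\le c$, (\ref{signal}) shows that, for $c$ small enough in terms of $(q,b,M)$,
\begin{equation}
\max_j|\overline T_j+\overline T{}_j'|\ge M^{-2}.\label{total}
\end{equation}

\medskip
c) \textsl{The actual walks.} Fix $\pi$ again. Restrict the contaminated law to $\itB_k$ and divide it by $(1-\eps)P(\itB_k)$. The result is $P_k+Q_k$, where $P_k=P(\cdot\,|\,\itB_k)$ and $Q_k$ is a nonnegative measure with mass $\eps_k$. Put $\eps_0=\eps_{K+1}=0$. The blocks are disjoint and $P(\itB_k)\ge d^2/(2C_0\theta)\ge\theta/C$. Thus, $\sum_k\eps_k\le C\eps/\theta\le1/100$, if $C_1$ is large.

Each entry or exit cell has $P_k$--mass between $0.99/H$ and $1.01/H$, and its expected count in the first half of the sample is at least $L^2/C$. By Chernoff's bound, w.o.p.\ all the counts in Step C2 are within $1\%$ of their means. On this event, an uncrowded cell has $Q_k$--mass at most $1/(3H)$ in each block $\itB_k$ for which it is an entry or exit cell. A crowded cell has mass at least $1/(6H)$ in one of these blocks. Hence, the fraction of crowded cells in $I_k$ is at most $6(\eps_k+\eps_{k+1})\le0.06$. We condition on such a first half.

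Let $\Xi_k(i,\cdot)$ be the law of the observation drawn by the ideal walk from the entry cell $i$, and let $\widetilde\Xi_k(i,\cdot)$ be the law of a retained observation with that entry cell. A cell in the second argument refers to the exit. For uncrowded $i$ and $i'$, the preceding bounds give
\begin{gather}
0.7/H\le\widetilde\Xi_k(i,i')\le1.1\,\{1/H+H\,Q_k(i,i')\}\,,\label{kernel}\\
\|\widetilde\Xi_k(i,\cdot)-\Xi_k(i,\cdot)\|\le C\{\eps_k+\eps_{k+1}+H\,Q_k(i)\}\,,\label{kernel2}
\end{gather}
where $Q_k(i)$ is the mass with entry cell $i$ and $Q_k(i,i')$ is the part of it with exit cell $i'$.

Consider the Markov chain with kernels $\widetilde\Xi_k$, started as in Step C3. It has three properties. First, it visits any given cell with probability at most $2/H$. This follows by induction from (\ref{kernel}), because $1.1\,(1+2/3)\le2$. Second, by the lower bound in (\ref{kernel}), each step contracts the total variation distance between two laws of the current cell by a factor $1/2$. The ideal walk also has this property. Third, let $\Delta_k$ be the distance between the laws of the cells of $I_k$ visited by this chain and by the ideal walk. The first two properties and (\ref{kernel2}) give
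$$\Delta_0\le C\eps_1\,,\qquad\Delta_k\le\Delta_{k-1}/2+C(\eps_k+\eps_{k+1})\,.$$
The laws of the two $k$th observations differ by at most $\Delta_{k-1}+C(\eps_k+\eps_{k+1})$. These differences add up to at most $C\eps/\theta$. Hence, for such chains, the means of $T_j$ and $T_j'$ are within $C\eps/\theta$ of $\overline T_j$ and $\overline T{}_j'$.

Given their number, the retained observations of $\itB_k$ with entry cell $i$ are independent with law $\widetilde\Xi_k(i,\cdot)$. Extend each of these lists to an infinite independent sequence. The $N$ walks run on the extended lists are independent copies of the chain, since no entry is used twice. The demand on a list is binomial with mean at most $2N/H\le4cnhd/\theta$. Its actual length is binomial with mean at least $nhd/(10C_0\theta)$. Since $c\le1/(200C_0)$ and $nhd/\theta\ge cL^2/2$, w.o.p.\ no list is exhausted. The actual walks then coincide with the extended ones.

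Finally, reveal the $NK$ observations of the extended walks one at a time. By the contraction property, each changes the conditional mean of their contribution to $T_j$ or $T_j'$ by at most $C/N$. By Azuma's inequality, these contributions are w.o.p.\ within $CL\sqrt{K/N}\le CL/(\theta\sqrt n)$ of their means. Adding over $\pi$ and using (\ref{bias}) and (\ref{total}), we obtain the lemma. $\square$

\medskip
We can now conclude. Let $\theta_0=L^7r+C_2\eps$, with $C_2\ge C_1$ large, so that $\theta_0\ge\sqrt h$. W.o.p., both lemmas hold for all $\bbe'\in\itN$ with $\theta\ge\theta_0$. For such a competitor, put $\vartheta=\theta/L^2$ and note that $\itE_1\le\vartheta/4$.

If $S'\ge\vartheta$, Lemma A.1 gives $A_*/C_0\ge3\vartheta$, and then $S-S'\ge9\vartheta/4-\vartheta/2>0$. So, $\bbe$ wins whenever $\max(S,S')\ge\vartheta$. Otherwise, $A_*\le2C_0\vartheta$ and $\itE_2\le C/L+C/C_2<M^{-2}/2$. Thus, $T<T'$ and $\bbe$ wins again.

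Hence, the criterion of Step 2 is at most $2\theta_0$ at $\bbe$, and so also at $\wbbe$. If $\dist(\wbbe,\bbe)>2\theta_0$, then $\bbe$ would beat $\wbbe$ and the criterion at $\wbbe$ would exceed $2\theta_0$. Therefore, $\dist(\wbbe,\bbe_0)\le2\theta_0+\varsigma^2$. $\square$

\subsection{Proofs of Proposition 1 and Lemma 1.}

\textsl{Proof of Proposition 1.} By Markov's inequality for polynomials, $|p'(0)|\le2D^2\max_{[0,1]}|p|$ when $p$ has degree at most $D$. By the Hahn--Banach theorem, there is a signed measure $\sigma$ on $[0,1]$ with $\|\sigma\|\le3D^2$ and $\int p\,d\sigma=p(0)+p'(0)$ for all such $p$. In particular, $\sigma$ has total mass one. Let $[w]$ be the point mass at the configuration $\{w\}$. Expanding $\Poi(s\delta_w)=\exp\{s([w]-1)\}$ in powers of $s$, we get
\begin{equation}
\Big\|\int\Poi(s\delta_w)\,\sigma(ds)-[w]\Big\|\le\upsilon\,.\label{stencil}
\end{equation}

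Let $\nu$ be the image of $\lambda(d\chi)\,\sigma(ds_1)\cdots\sigma(ds_k)$, for $\chi=\{w_1,\dots,w_k\}$ and $k\ge0$, under the map $(\chi,s)\mapsto\sum_is_i\delta_{w_i}$. It is a finite signed measure on the set of nonnegative measures. Put $\lambda'=\int\Poi(\Gamma)\,\nu(d\Gamma)$. Since $k\|\sigma\|^k\le R^k$ and $(1+\upsilon)^k-1\le\upsilon2^k$, (\ref{stencil}) gives
$$\int\|\Gamma\|\,|\nu|(d\Gamma)\le\|\lambda\|_R\,,\qquad\|\lambda'-\lambda\|\le\upsilon\|\lambda\|_R\,.$$
Total mass is multiplicative and $\prob_0,\prob_1$ are probabilities, so $\lambda$ has total mass zero. Hence, so does $\nu$.

Write $\nu=\nu_1-\nu_0$ for the Jordan decomposition. Let $\Gamma_j$ be the sum of the points of a Poisson process with intensity $\nu_j$. Then, $\esp\|\Gamma_j\|\le\|\lambda\|_R$ and
$$\esp\Poi(\Gamma_j)=\exp\int\{\Poi(\Gamma)-1\}\,\nu_j(d\Gamma)\,.$$
Thus, $\esp\Poi(\Gamma_1)=\exp(\lambda')\,\esp\Poi(\Gamma_0)$, which implies that
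$$\prob_0\,\esp\Poi(\Gamma_0)=\exp(\lambda-\lambda')\,\prob_1\,\esp\Poi(\Gamma_1)\,.$$
The result follows from $\|\exp(\lambda-\lambda')-1\|\le\exp\|\lambda-\lambda'\|-1$. $\square$

\noi\textsl{Proof of Lemma 1.} Put $Z_k=\esp\prod_{i\le k}(1+F_i)$ and $Z_0=Z_{-1}=1$. Expand the product and group the terms according to the maximal run of consecutive indices that ends at $k$. By independence,
$$Z_k=Z_{k-1}+\sum_{j=1}^k\esp(F_{k-j+1}\cdots F_k)\,Z_{k-j-1}\,.$$
We show by induction that $Z_k=Z_{k-1}(1+U_k)$, with $\|U_k\|\le8\delta^2\le1/2$. If this holds up to $k-1$, then $Z_{k-1}$ is invertible and $\|Z_{k-j-1}Z_{k-1}^{-1}\|\le2^j$. Hence, $\|U_k\|\le2\delta^2+\sum_{j\ge2}(2\delta)^j\le8\delta^2$. It remains to take $\lambda=\sum_k\log(1+U_k)$. $\square$

\subsection{Proof of Theorem 2.}

a) \textsl{The parametric terms.} Let $\bx$ have the uniform density $f_0$ on $\|\bx\|\le4$ and let $\eta(u)=u$. The function $m$ is then strictly increasing. We choose $M_0$ so that, for $M\ge M_0$, the inequalities in \textbf{A2} to \textbf{A4} hold with a factor two to spare. Since $g$ has finite Fisher information, the Hellinger and total variation distances between two such models are at most $C$ times the distance between their indices.

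Indices at distance $1/(C\sqrt n)$ cannot be distinguished from $n$ clean observations with small error probability. Indices at distance $\eps/C$ have intersecting neighbourhoods (\ref{huber}). So, $\itR_n(\eps)\ge(n^{-1/2}+\eps)/C$. This proves the theorem when $a>b\ge1/4$, since then $\rho\ge1/3$.

From now on, $a\le b$. Define $\ell$, $A$ and $B$ by
$$\ell^{\,1+2a}=\frac{1+n\eps}{n^2L^3}\,,\qquad A=\frac{\ell^{\,a}}{L^2}\,,\qquad B=\frac{\ell^{\,b}}{L^2}\le A\,.$$
It suffices to prove that $\itR_n(\eps)\ge AB/C$. Indeed, $AB\ge L^{-6}(n^{-2}+\eps/n)^\rho$, because $\rho\le1/2$. This also covers the term $n^{-2b}$ when $a=0$, while $n^{-2b}\le n^{-1/2}$ when $b\ge1/4$. If $\ell^{\,2a}\le\eps$, the desired bound has already been proved. So, assume that $\ell^{\,2a}>\eps$. Then, $n\eps\ell\le n\ell^{\,1+2a}\le1$, so that
\begin{equation}
\ell\,(1+n\eps)\le2\,.\label{sparse}
\end{equation}

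b) \textsl{Two priors.} Let $\xi_k$, $k\in\mathbb Z$, be independent standard normal variables conditioned on $|\xi_k|\le L$. Define
$$\zeta(\ell(k+s))=\xi_k\cos(\pi s/2)+\xi_{k+1}\sin(\pi s/2)\,,\qquad0\le s\le1\,.$$
Then, $|\zeta|\le2L$ and $|\zeta(u)-\zeta(u')|\le CL\min(1,|u-u'|/\ell)$. Take unit vectors with $\|\bbe_0-\bbe_1\|=AB$ and put $t_j(\bx)=(\bbe_0-\bbe_j)\trasp\bx/A$, so that $|t_j|\le4B$ on the ball. For $j=0,1$, writing $u=\bbe_j\trasp\bx$, consider the random intensity
$$\Lambda_j(dy,d\bx)=3n\,f_0(\bx)\exp\left\{t_j(\bx)\zeta(u)-t_j(\bx)^2/2\right\}\,g\big(y-u-A\zeta(u)\big)\,dy\,d\bx\,.$$
Its mass is $3n\{1+O(1/L)\}$. After normalization, it is a single index model with index $\bbe_j$, error density $g$ and link $u+A\zeta(u)$. The perturbations of the link and of the density of $\bx$ are $O(1/L)$, both uniformly and in the H\"older seminorms of orders $a$ and $b$, respectively. So, the normalized model belongs to $\itP$ for every value of $(\xi_k)$.

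If the $\xi_k$ were not truncated, $\zeta(u)$ would be standard normal for every $u$. For a standard normal $\xi$,
$$\esp\left\{\exp(t\xi-t^2/2)\,g(y-u-A\xi)\right\}=\esp\, g(y-u-At-A\xi)\,.$$
As $\bbe_j\trasp\bx+At_j(\bx)=\bbe_0\trasp\bx$, both intensities would then have the same mean,
$$\Lambda_*(dy,d\bx)=3n\,f_0(\bx)\,\esp\, g(y-\bbe_0\trasp\bx-A\xi)\,dy\,d\bx\,.$$

c) \textsl{Comparison of the mixtures.} Take $D=\lceil L\rceil$ and $R=6D^2$, so that $n\upsilon\to0$. Fix $j$. At most $10/\ell$ of the slabs $\{k\ell\le\bbe_j\trasp\bx<(k+1)\ell\}$ meet the ball. Let $\Delta_k$ be the restriction of $\Lambda_j-\Lambda_*$ to the $k$th slab. It depends only on $(\xi_k,\xi_{k+1})$. Since $\|g(\cdot-s)-g\|_1\le C|s|$ and $B\le A$,
$$\|\Delta_k\|\le Cn\ell AL\,,\qquad\|\esp\Delta_k\|\le Cn\exp(-L^2/4)\,.$$
The second bound follows from the Cauchy--Schwarz inequality, as the truncation of $(\xi_k,\xi_{k+1})$ removes an event of probability at most $4\exp(-L^2/2)$.

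Put $X_k=\Delta_k-\Delta_k(\real^{q+1})$ and $F_k=\exp(X_k)-1$. Then, $\|X_k\|_R\le2R\|\Delta_k\|\le\delta/2$, where $\delta=C_3Ln\ell^{\,1+a}$ for a constant $C_3\ge1$. We have
$$\delta^2=C_3^2\,\ell\,(1+n\eps)/L\,,$$
so $\delta^2\ge n^{-3}$ and, by (\ref{sparse}), $\delta\to0$. It follows that $\|F_k\|_R\le\delta$ and $\|\esp F_k\|_R\le\|\esp X_k\|_R+\delta^2/4\le\delta^2$. By Lemma 1,
\begin{equation}
\prob_j:=\esp\Poi(\Lambda_j)=\Poi(\Lambda_*)\,\esp\prod_k(1+F_k)=\Poi(\Lambda_*)\exp(\lambda_j)\,,\quad\|\lambda_j\|_R\le\frac{C(1+n\eps)}L\,.\label{mixt}
\end{equation}

Thus, $\prob_0=\prob_1\exp(\lambda_0-\lambda_1)$. If $n\eps\le1$, this gives $\|\prob_0-\prob_1\|=O(1/L)$, and we set $\Gamma_0=\Gamma_1=0$. If $n\eps>1$, take $\Gamma_0$ and $\Gamma_1$ from Proposition 1, independent of $(\xi_k)$. By Markov's inequality, $\|\Gamma_j\|\le n\eps$ with probability $1-O(1/L)$. In both cases, the laws $\esp\Poi(\Lambda_j+\Gamma_j)$, $j=0,1$, are at total variation distance $o(1)$, uniformly in $\eps$.

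A Poisson process with intensity $\Lambda_j+\Gamma_j$ has at least $n$ points with probability $1-o(1)$. Given this event and the intensity, $n$ of its points taken in random order are independent, with law proportional to $\Lambda_j+\Gamma_j$. When $\|\Gamma_j\|\le n\eps$, this law has the form (\ref{huber}), with $P=\Lambda_j/\|\Lambda_j\|\in\itP$.

Apply any estimator to these $n$ points and choose the nearer of $\bbe_0$ and $\bbe_1$. The two error probabilities of this test add up to at least $1-o(1)$. Hence, for some $P\in\itP$ and some $Q$, the estimator is at distance at least $AB/2$ from the index with probability at least $1/2-o(1)$. $\square$

\subsection{Proof of Theorem 3.}

a) W.o.p., $n'\le n$, so we may treat the observations in Step N1 as the superposition of a clean Poisson process and an independent process of outliers. Fix $\bb\in\itN$ and ignore the outliers for the moment. The counts in the intervals are independent Poisson variables with means of order $n\ell\le1$. By (\ref{ele}), $n^2\ell$ is at least a positive power of $n$. So, w.o.p., at least $n^2\ell/C$ intervals contain exactly two projections.

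Given the covariates, the corresponding cosines are independent, with means
$$\varphi(\gamma)\cos\{\eta(\bbe_0\trasp\bx_i)-\eta(\bbe_0\trasp\bx_j)\}\le\varphi(\gamma)\,.$$
If $\|\bb-\bbe_0\|\le\varsigma^2$, these means are at least $\varphi(\gamma)-C\ell^{\,2a}$, by \textbf{A3}. By Hoeffding's inequality, the average is w.o.p.\ within $CL/(n\sqrt\ell)$ of its conditional mean.

W.o.p., there are at most $2n\eps+L^2$ outliers. Each affects at most one interval, so they change the average by at most $C(n\eps+L^2)/(n^2\ell)$. A union bound over $\itN$ shows that, w.o.p.,
$$\Big|\max_{\bb\in\itN}\widehat\varphi(\bb)-\varphi(\gamma)\Big|\le C\left(\ell^{\,2a}+\frac L{n\sqrt\ell}+\frac\eps{n\ell}\right)\le C\{\eps+L\,r^\star_n(\eps)\}\,.$$
The claim follows, since $\varphi$ has a Lipschitz inverse and $\widehat\gamma$ is bounded.

\noi b) The terms $n^{-1/2}$ and $\eps$ follow from two linear models with different variances, as in part a) of the previous proof. For the other terms, use the prior $\Lambda_0$ with $g$ standard normal. Since $t_0=0$, the covariates are uniform and $\gamma=1$. On the other hand, $\Lambda_*$ corresponds to the linear model with the same index and $\gamma=1/(1+A^2)$. Thus, the risk is at least $A^2/C$ whenever $\prob_0$ and $\Poi(\Lambda_*)$ can be made indistinguishable by contamination.

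First, take $\ell$ and $A$ as in the previous proof, so that $A^2\ge L^{-6}(\eps/n)^{2a/(1+2a)}$. If $\ell^{\,2a}\le\eps$, this term is already covered. Otherwise, (\ref{sparse}) holds and (\ref{mixt}) gives $\prob_0=\Poi(\Lambda_*)\exp(\lambda_0)$. The argument following (\ref{mixt}) then applies, with $\Lambda_*$ in place of $\Lambda_1$.

Next, take $\ell=n^{-2/(1+4a)}$, $A=\ell^{\,a}/L^2$ and no contamination. Let $\Delta_k'$ be defined from an independent copy of $(\xi_k)$, and identify measures with their densities. The formula for Poisson likelihood ratios gives
$$1+\chi^2\big(\prob_0,\Poi(\Lambda_*)\big)=\esp\exp\Big(\sum_kY_k\Big)\,,\qquad Y_k=\int\frac{\Delta_k\Delta_k'}{\Lambda_*}\,.$$
For $|\mu|\le2AL$, the $\chi^2$ divergence of $N(\mu,1)$ from $N(0,1+A^2)$ is at most $CA^2L^2$. Hence, $|Y_k|\le Cn\ell A^2L^2=C\sqrt\ell/L^2$. Moreover, $0\le\esp\Lambda_0\le2\Lambda_*$, so $0\le\esp Y_k\le\|\esp\Delta_k\|\le Cn\exp(-L^2/4)$.

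Lemma 1 applies in $\real$ to $F_k=\exp(Y_k)-1$, with $\delta=C\sqrt\ell/L^2$. It shows that the $\chi^2$ divergence is $O(L^{-4})$. Therefore, the risk is at least $A^2/C=L^{-4}n^{-4a/(1+4a)}/C$. $\square$

\section*{References}
\small
\begin{description}
\item Agostinelli, C., Bianco, A. M. and Boente, G. (2017). Robust estimation in single index models when the errors have a unimodal density with unknown nuisance parameter. arXiv:1709.05422.
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \textsl{Sankhy\=a A}, \textbf{50}, 381-393.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \textsl{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{42}, 273-325.
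\item Blanc, G., Lange, J., Malik, A. and Tan, L.-Y. (2021). On the power of adaptivity in statistical adversaries. arXiv:2111.10352.
\item Boente, G. and Rodriguez, D. (2012). Robust estimates in generalized partially linear single-index models. \textsl{TEST}, \textbf{21}, 386-411.
\item Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.
\item Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \textsl{Electron. J. Statist.}, \textbf{10}, 3752-3774.
\item Das, S., Chatterjee, S. and Batra, J. (2026). Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.
\item Delecroix, M., Hristache, M. and Patilea, V. (2006). On semiparametric $M$-estimation in single-index regression. \textsl{J. Statist. Plann. Inference}, \textbf{136}, 730-769.
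\item Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. \textsl{Pacific J. Math.}, \textbf{1}, 195-210.
\item Eftekhari, H., Banerjee, M. and Ritov, Y. (2019). Inference in high-dimensional single-index models under symmetric designs. arXiv:1909.03540.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \textsl{Ann. Probab.}, \textbf{3}, 100-118.
\item H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. \textsl{Ann. Statist.}, \textbf{21}, 157-178.
\item Heinrich, L. (1982). A method for the derivation of limit theorems for sums of $m$-dependent random variables. \textsl{Z. Wahrsch. Verw. Gebiete}, \textbf{60}, 501-515.
\item Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. \textsl{Ann. Statist.}, \textbf{29}, 595-623.
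\item Huber, P. J. (1964). Robust estimation of a location parameter. \textsl{Ann. Math. Statist.}, \textbf{35}, 73-101.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \textsl{Ann. Statist.}, \textbf{17}, 1009-1052.
\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \textsl{Econometrica}, \textbf{57}, 1403-1430.
\item Rieder, H. (1994). \textsl{Robust Asymptotic Statistics}. Springer, New York.
\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \textsl{Ann. Statist.}, \textbf{48}, 3589-3618.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \textsl{IEEE Trans. Inform. Theory}, \textbf{62}, 3702-3720.
\end{description}

\end{document}
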